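# A Factor Δ/2 Barrier for Link Prediction with a Prescribed Degree Distribution

Claude

*Autonomous unpublished manuscript*

Link prediction with a prescribed degree distribution asks for a maximum-weight $b$-matching when the degree bounds may be permuted among the nodes. Lee et al. (2015) proved that the decision version is NP-complete. We study how well the problem can be approximated when the degree bounds are at most $\Delta$. For every fixed $\Delta\ge3$, no polynomial-time algorithm has a constant ratio below $\Delta/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with unit scores, bipartite networks of bounded degree, and degree bounds in $\{0,\Delta\}$. A randomized polynomial-time algorithm attains ratio $\Delta/2+\varepsilon$ when $\Delta$ is even or the network is bipartite, so the threshold is exact in these cases. In the remaining case its ratio is larger by $1/(2\Delta+4)$.

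*Keywords*: analysis of algorithms; link prediction; $b$-matching; hardness of approximation

## 1. Introduction

The link prediction problem is to decide which pairs of nodes will be connected in a future network. A common method assigns a score to each candidate link and selects the links with the highest scores. The resulting network may have an implausible shape, since each link is judged on its own. Lee et al. (2015) therefore required the prediction to respect an estimated degree distribution. Their model supplies a list of degree bounds, and the optimizer decides which node receives which bound.

Once the bounds are assigned, the model is a maximum-weight $b$-matching problem and is solvable in polynomial time. Theorem 1 of Lee et al. (2015) states that choosing the assignment makes the problem NP-complete. They solve a relaxation and round it, without a performance guarantee. Their theorem leaves open how close to the optimum an efficient algorithm can come.

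In this study, we answer this question in terms of the largest degree bound $\Delta$. Suppose that $k$ nodes receive the bound $\Delta$ and all others receive zero. A solution then has at most $\Delta k/2$ links, whereas a union of cycles has at most $k$. For each fixed $\Delta\ge3$, we show that it is NP-hard under randomized reductions to distinguish an optimum close to $\Delta k/2$ from an optimum at most $(1+\varepsilon)k$. We also give a randomized algorithm for arbitrary nonnegative scores and bounds. It matches the factor $\Delta/2$, up to $\varepsilon$, when $\Delta$ is even or the network is bipartite.

The remaining sections proceed as follows. Related work and the published results that we use are collected in §2. In §3, we construct a family of networks and prove an entropy inequality for their paths. The two theorems, the reduction, and the algorithm are presented in §4, and the reduction is analyzed in §5. Open cases are discussed in §6.

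## 2. Background

We review the closest earlier work and state the external results needed later.

*Dense Subgraphs*: The densest $k$-subgraph problem is the special case in which $k$ degree bounds are nonbinding and the others are zero. It has no polynomial-time approximation scheme unless NP has randomized subexponential-time algorithms (Khot 2006). Under the exponential time hypothesis it has no constant-factor approximation (Manurangsi 2017). Laekhanukit et al. (2026) survey further conditional results.

Rashkovits (2026) excludes an approximation scheme, unless $\mathrm P=\mathrm{NP}$, on bipartite graphs with degrees 12 and 13. His result assumes statements from a recent preprint on sparsest cut, and he also reports a different reduction by Czupor for general graphs. Under that assumption, our problem has some fixed approximation gap for $\Delta=13$. We know of no earlier work that determines the threshold for any fixed $\Delta\ge3$. Our argument uses the degree bounds essentially and makes no claim about densest $k$-subgraph itself.

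*Irregular Networks*: Pyber et al. (1995) used random layers of very different sizes to construct graphs of large average degree with no 3-regular subgraph. Janzer and Sudakov (2023) proved that the density of this construction has the optimal order. Nguyen and Walczak (2026) describe a variant whose bounded-degree subgraphs have average degree below six. The base case of Lemma 1 is a construction of this kind. Its inductive step substitutes copies of one graph into another, as Nešetřil and Rödl (1979) do, with a double recursion resembling that of Hart and Sharir (1986).

*Unique Games*: A unique game is a loopless multigraph $\Gamma$ with a label set $[R]=\{1,\dots,R\}$. Each oriented link carries a permutation of $[R]$, and the reverse orientation carries its inverse. A labeling of the nodes satisfies a link if the permutation maps the label of its tail to the label of its head. The value is the largest fraction of links that one labeling satisfies. The following is a consequence of the 2-to-2 games theorem (Dinur et al. 2018, Khot et al. 2023; see Bhangale and Khot 2022).

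**Fact A.** *For every $\delta>0$, there is an $R$ for which it is NP-hard to distinguish unique games of value at least $2/5$ from those of value at most $\delta$.*

*Noise Stability*: We encode labels by strings in the manner of Khot et al. (2007). The next statement combines Theorem 3.1 of Dinur et al. (2009), which builds on Mossel et al. (2010), with Gaussian hypercontractivity (Nelson 1973). The lists consist of the coordinates of large low-degree influence.

**Fact B.** *Fix $\eta>0$ and finitely many symmetric Markov matrices on $[q]$ whose eigenvalues on the orthogonal complement of the constants lie in $[0,1/3]$. There is an $\ell$, independent of $R$, with the following property. Each $B\subseteq[q]^R$ has a list of at most $\ell$ coordinates, and permuting the coordinates permutes the list accordingly. If $B$ and $B'$ have disjoint lists, $T$ is one of the matrices, $\zeta$ is uniform, and $\zeta'$ is drawn from $T^{\otimes R}(\zeta,\cdot)$, then*
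$$\Pr(\zeta\in B,\ \zeta'\in B')\le\big(\Pr(\zeta\in B)\Pr(\zeta'\in B')\big)^{3/4}+\eta .$$

We make the encoded game sparse by random sampling, as in Trevisan (2001). We then count subgraphs by their local statistics, a standard method for random regular graphs (see Backhausz and Szegedy 2018).

*Matchings*: Deza and Onn (2021) related optimization over degree sequences to exact matching. Our algorithm uses a similar connection, a version of the gadget of Tutte (1954), and two classical results. For a node set $S$, let $E[S]$ and $\partial S$ denote the links inside $S$ and the links leaving $S$.

**Fact C** (Edmonds 1965; see Schrijver 2003, Chapter 33). *The convex hull of the link sets of maximum degree at most two is given by $0\le x\le1$, $x(\partial\{v\})\le2$ for all nodes $v$, and*
$$x(E[S])+x(Q)\le|S|+\lfloor|Q|/2\rfloor\qquad\text{for all }S\text{ and all }Q\subseteq\partial S.$$

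**Fact D** (Mulmuley et al. 1987). *Given nonnegative integer weights in unary and a target weight, a perfect matching of exactly that weight can be found in randomized polynomial time whenever one exists.*

## 3. A Network Structural Inequality

In this section, we construct networks that have large degrees but whose short paths behave much like paths in a forest. The constants in the resulting inequalities do not depend on the degrees. The reduction relies on this independence.

### 3.1. Host Networks

Consider a simple bipartite graph whose two sides are called *points* and *hubs*, with a linear order on the hubs. The *peak* of a path of positive length is its highest hub. We call the graph a *host of order $h$* if it satisfies two conditions.

(H1) Every cycle contains more than $h$ hubs.

(H2) For every nonempty node set $S$, at most $10(|S|-1)$ hubs occur as the peak of a path that contains at most $h$ hubs and joins two distinct nodes of $S$.

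A host of order $h$ is also a host of every smaller order.

**Lemma 1.** *For all positive integers $h,m,d$, there is a host of order $h$ in which every point has degree $m$ and every hub has degree at least $d$.*

**Proof.** Fix $d$. We use induction on $h$ and, for each $h$, induction on $m$.

Let $h=1$. Take $N$ points, where $N$ is a large $4^m$th power, and $m$ layers of hubs of sizes $n_j=N^{1-4^{-j}}$. Join each point to one independent uniform hub in each layer. With probability tending to one, all hub degrees are at least $d$.

For a set of $\tau$ points, we count the hubs with at least two neighbors in the set. The layers with $n_i<\tau$ contain fewer than $2\tau$ hubs in total. The first layer $j$ with $n_j\ge\tau$, if there is one, contributes at most $\tau/2$. In later layers, each choice repeats an earlier choice with conditional probability at most $\tau/n_{j+1}$. The probability that some set of $\tau$ points has at least $2\tau$ such repetitions is at most
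$$\Big(\frac{\mathrm eN}{\tau}\Big)^{\tau}2^{m\tau}\Big(\frac{\tau}{n_{j+1}}\Big)^{2\tau}\le\big(\mathrm e\,2^mN^{-4^{-j}/2}\big)^{\tau}.$$
The sum over $\tau$ tends to zero. Hence we can arrange that the count is at most $5\tau$ for every set.

A peak in (H2) either belongs to $S$ or has two neighbors in $S$. There are none if $|S|=1$, and otherwise there are at most $5|S|\le10(|S|-1)$. Condition (H1) holds because the graph is simple.

Now let $h\ge2$. For $m=1$, take a star with $d$ points. To pass from $m$ to $m+1$, let $I$ be a host of order $h$ with point degree $m$. Let $O$ be a host of order $h-1$ whose point degree is the number of points of $I$. Replace each point of $O$ by a copy of $I$, and attach its links to the points of that copy, one link per point. Rank the hubs of $O$ above all others, keeping the orders within $O$ and within each copy. The degrees are as required.

Consider a path or cycle that has at most $h$ hubs and uses a hub of $O$. Between consecutive hubs of $O$, it joins two distinct points of a copy and so visits a hub of that copy. Contracting the copies therefore gives a trail in $O$ with at most $\lceil h/2\rceil\le h-1$ hubs. By (H1) for $O$, this trail is a path with distinct ends. This proves (H1), since no copy contains a cycle with at most $h$ hubs.

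For (H2), let $S_1,\dots,S_c$ be the nonempty intersections of $S$ with the copies, and let $S'$ be the image of $S$ in $O$. Contraction preserves peaks that lie in $O$. The number of peaks is thus at most
$$\sum_{i=1}^c10(|S_i|-1)+10(|S'|-1)=10(|S|-1).\qquad\square$$

In a host of order $t+1$, every nonbacktracking walk of length at most $2t$ is a path, and (H2) applies to it. Paths of length at most $t$ are determined by their ends.

### 3.2. Weighted Routes

Let $H$ be a host, and let $\Gamma$ be a multigraph on a node set $U$ with no loops or isolated nodes. The random walk on $\Gamma$ starts from the distribution $\pi(u)\propto\deg(u)$ and follows uniformly chosen incident links.

A *route* of length $t$ is a pair $(\mathbf x,\mathbf u)$. Here $\mathbf x=(x_0,\dots,x_t)$ is a path in $H$, and $\mathbf u$ is a walk in $\Gamma$, including its links, through nodes $u_0,\dots,u_t$. The *weight* of the route is the probability of $\mathbf u$. We put $v_i=(x_i,u_i)$, so routes of length zero are elements of $V(H)\times U$.

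The symbol $\int$ denotes summation with these weights, and $|\nu|=\int\nu$. For a nonnegative function $\nu$ on routes, $\nu_{[i,j]}$ is its marginal density on the segment from $v_i$ to $v_j$. It is obtained by summing over the rest of the path and taking the conditional expectation over the rest of the walk. We abbreviate $\nu_{[i,i]}$ to $\nu_i$. Logarithms are natural, and terms with coefficient zero are omitted.

**Lemma 2.** *For all $t\ge0$ and $\eta>0$, there is a $K=K(t,\eta)\ge1$ with the following property. Let $H$ be a host of order $t+1$, let $\Gamma$ be arbitrary, and let $\alpha:V(H)\times U\to[0,1]$. If a nonnegative function $\nu$ on routes of length $t$ satisfies $\nu_i\le\alpha$ for all $i$ and $\nu\le\alpha(v_0)\alpha(v_t)/K$, then $|\nu|\le\eta|\alpha|$.*

**Proof.** For $t=0$, take $K=\max\{1,1/\eta\}$. For $t\ge1$, let $K'$ be valid for all smaller lengths with $\eta/(4t)$ in place of $\eta$. Put
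$$\theta=\min\Big\{1,\frac{\eta}{160(t+1)}\Big\},\qquad K_1=\theta^{-2},\qquad K=K_1\max\{K',K_1\}.$$

For $0<j\le t$, let $\nu'$ be the restriction of $\nu$ to the routes on which $\nu_{[0,j]}\ge\alpha(v_0)/K_1$. Then $\nu'\le\nu_{[0,j]}\,\alpha(v_t)/K'$. The Markov property gives $\nu'_{[j,t]}\le\alpha(v_j)\alpha(v_t)/K'$, so $|\nu'|\le\eta|\alpha|/(4t)$ by induction. The same argument applies from the other end. After deleting these $2t$ parts, of total mass at most $\eta|\alpha|/2$, we may assume that
$$\nu_{[0,j]}\le\alpha(v_0)/K_1\quad(j>0),\qquad\nu_{[j,t]}\le\alpha(v_t)/K_1\quad(j<t).\tag{1}$$

Fix a position $j$ and a node $u\in U$, and consider only paths whose peak is in position $j$. Define
$$\omega(\mathbf x)=\mathbb E[\nu(\mathbf x,\mathbf u)\mid u_j=u],\quad a(x)=\mathbb E[\alpha(x,u_0)\mid u_j=u],\quad a'(x)=\mathbb E[\alpha(x,u_t)\mid u_j=u].$$
Since $u_0$ and $u_t$ are independent given $u_j$, we have $\omega(\mathbf x)\le a(x_0)a'(x_t)/K$. Let $\mu(z)$ be the sum of $\omega$ over the paths with peak $z$, so that $\mu(z)\le\alpha(z,u)\le1$. We claim that
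$$\sum_z\mu(z)\le40\,\theta\sum_x\big(a(x)+a'(x)\big).\tag{2}$$

Sample independent node sets $S$ and $S'$, including each $x$ independently with probabilities $\theta a(x)$ and $\theta a'(x)$, respectively. Call $z$ *hit* if it is the peak of a path of length at most $2t$ between distinct nodes of $S\cup S'$. By (H2), the expected number of hit hubs is at most $10\theta\sum_x(a(x)+a'(x))$.

*Case 1: $0<j<t$.* Let $X_z$ be the sum of $\omega(\mathbf x)/(\theta^2a(x_0)a'(x_t))$ over the paths with peak $z$, $x_0\in S$, and $x_t\in S'$. Then $\mathbb EX_z=\mu(z)$.

Paths with peak $z$ and first node $x$ share their initial segment. By (1), their total $\omega$ is at most $a(x)/K_1$, and the corresponding bound holds for last nodes. Classifying pairs of paths by the ends that they share gives
$$\mathbb EX_z^2\le\mu(z)^2+\frac{2\mu(z)}{\theta K_1}+\frac{\mu(z)}{\theta^2K}\le4\mu(z).$$
By the Cauchy–Schwarz inequality, $z$ is hit with probability at least $\mu(z)/4$. This proves (2).

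*Case 2: $j=t$* (the case $j=0$ is symmetric). Here $a'(z)=\alpha(z,u)$. The hubs with $\mu(z)\le3a'(z)/K_1$ contribute at most $3\theta^2\sum_xa'(x)$.

Consider any other hub $z$. By (1), the paths entering $z$ through a given link have total $\omega$ at most $a'(z)/K_1$. We can therefore divide the links at $z$ into two groups, each carrying at least $a'(z)/K_1$. Distinct paths into $z$ have distinct first nodes, and each has $\omega\le a(x_0)a'(z)/K$. Thus the first nodes of each group have total $a$ at least $K/K_1\ge1/\theta$.

With probability at least $(1-1/\mathrm e)^2>1/4$, the set $S$ contains a first node from both groups. The two paths then join to form a path of length $2t$ with peak $z$. So $z$ is hit with probability at least $\mu(z)/4$. These hubs contribute at most $40\theta\sum_xa(x)$, because only $S$ was used. This proves (2).

Finally, average (2) over $u\sim\pi$ and sum over $j$. The remaining mass is at most $80(t+1)\theta|\alpha|\le\eta|\alpha|/2$. $\square$

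**Lemma 3.** *For every $t$, there is a constant $C(t)$ with the following property. If $H$ is a host of order $t+1$, $\Gamma$ is arbitrary, and $\nu\ge0$ is a function on routes of length $t$ with $\nu_i\le1$ for all $i$, then*
$$\Lambda(\nu):=\int\nu\log\frac{\nu_0(v_0)\nu_t(v_t)}{\nu}\le C(t)|\nu|.$$

**Proof.** Let $K=K(t,1/(2t+2))$, and let $\nu'$ be the restriction of $\nu$ to the routes with $\nu<\nu_0(v_0)\nu_t(v_t)/K$. Lemma 2 with $\alpha=\max_i\nu_i$ gives $|\nu'|\le|\nu|/2$. Using $a\log(b/a)\le b$, we obtain
$$\Lambda(\nu)\le|\nu|\log K+\Lambda(\nu')+\int\nu_0'\log\frac{\nu_0}{\nu'_0}+\int\nu_t'\log\frac{\nu_t}{\nu'_t}\le(\log K+2)|\nu|+\Lambda(\nu').$$
Induction on the size of the support proves the claim with $C(t)=2\log K+4$. $\square$

### 3.3. Branching Families of Routes

Let $\gamma\ge0$ be a function on routes of lengths $1,\dots,r$ that is invariant under reversal. Let $f(v,e)$ be the marginal density of the routes that start at $v$ and whose first host link is $e$. Put $g(v)=\sum_ef(v,e)$, and define
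$$\Psi(\gamma)=\frac43\int g\log g-\int\gamma\log\gamma.\tag{3}$$

**Lemma 4.** *For all positive integers $r$ and $\Delta$, there is a constant $C_1=C_1(r,\Delta)$ with the following property. Let $H$ be a host of order $3r+1$, and let $\Gamma$ be arbitrary. Suppose that*

(i) *$f(v,e)\le g(v)/3$ for all $v$ and $e$, and*

(ii) *for every $i$, the marginal density of $\gamma$ at position $i$, summed over all lengths, is at most $\Delta$.*

*Then $\Psi(\gamma)\le C_1|\gamma|$.*

**Proof.** Let $M=|\gamma|=|g|$. For each $v$ with $g(v)>0$, divide a circle of circumference one into arcs of lengths $f(v,e)/g(v)$. Choose a uniform point and rotate it by an amount uniform in $(1/3,2/3)$. Let $J_v(e,e')$ be the probability of moving from arc $e$ to arc $e'$, divided by $f(v,e)f(v,e')/g(v)$. On arcs of positive length, $J_v$ is symmetric and satisfies
$$J_v(e,e)=0,\qquad J_v(e,e')\le\frac3{g(v)},\qquad\sum_{e'}J_v(e,e')f(v,e')=1,$$
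where the first equality uses (i).

Consider triples of routes $A_1,A_2,A_3$, with $A_i$ running from $w_{i-1}$ to $w_i$. Define
$$\nu=\gamma(A_1)\,J_{w_1}\,\gamma(A_2)\,J_{w_2}\,\gamma(A_3),$$
where each $J$ is evaluated at the two host links that meet at the junction. If $\nu>0$, the concatenation does not backtrack in $H$ and is therefore a route. We give the triple the weight of this route. The properties of $J$ show that each $A_i$ has marginal density $\gamma$ and each $w_i$ has marginal density $g$. Hence
$$\int\nu\log\frac{g(w_0)g(w_3)}{\nu}\ge\int\nu\log\frac{g(w_0)g(w_1)g(w_2)g(w_3)}{9\gamma(A_1)\gamma(A_2)\gamma(A_3)}=3\Psi(\gamma)-M\log9.$$

For an upper bound, split $\nu$ into $r^3$ parts according to the three lengths. By (ii), Lemma 3 applies to each part divided by $\Delta$. Replacing the two end marginals of a part by $g$ adds at most $2M$, again because $a\log(b/a)\le b$. The left side is thus at most
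$$\Big(\max_{t\le3r}C(t)+\log\Delta+2r^3\Big)M.\qquad\square$$

## 4. Solution Methodology

Let $G(V,E)$ be a simple graph of candidate links, $s\in\mathbb Z_+^{E}$ a score vector, and $\hat b\in\mathbb Z_+^{V}$ a vector of degree bounds. Let $\mathcal B$ be the set of all permutations of $\hat b$. The model of Lee et al. (2015) is
$$(\mathrm P_{\mathrm{DD}})\qquad\mathrm{OPT}=\max_{b\in\mathcal B}\ \max_{x\in\{0,1\}^{E}}\Big\{\sum_{e\in E}s_ex_e\ \Big|\ x(\partial\{i\})\le b_i,\ \forall i\in V\Big\}.$$
An algorithm has *ratio* $\rho$ if it returns a feasible solution of value at least $\mathrm{OPT}/\rho$. A randomized algorithm must do so with probability at least $2/3$.

### 4.1. Computational Complexity of $(\mathrm P_{\mathrm{DD}})$

We consider the following restriction of the model.

**Problem 1** (Permuted $b$-Matching with Bounds at Most $\Delta$).
Instance: A graph $G(V,E)$, scores $s\in\mathbb Z_+^E$, and bounds $\hat b\in\{0,\dots,\Delta\}^V$.
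Task: Find a feasible solution of $(\mathrm P_{\mathrm{DD}})$ of maximum value.

**Theorem 1.** *Fix an integer $\Delta\ge3$ and $0<\varepsilon<1$. There is a randomized polynomial-time reduction that maps a Boolean formula to a bipartite graph $G$ and a positive integer $k\le|V(G)|$. The maximum degree of $G$ is bounded in terms of $\Delta$ and $\varepsilon$, and the following holds with probability at least $3/4$.*

(a) *If the formula is satisfiable, then $G$ has a subgraph with at most $k$ nodes, maximum degree at most $\Delta$, and at least $(1-\varepsilon)\Delta k/2$ links.*

(b) *If it is unsatisfiable, then every subgraph $F$ of maximum degree at most $\Delta$ satisfies $|E(F)|\le(1+\varepsilon)|V(F)|+\varepsilon k$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for Problem 1 has a constant ratio below $\Delta/2$. This holds even for bipartite graphs of bounded degree, unit scores, and $\hat b\in\{0,\Delta\}^V$.*

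**Proof.** For the consequence, let $\hat b$ have $k$ entries equal to $\Delta$ and all other entries zero. The optimum is at least $(1-\varepsilon)\Delta k/2$ in case (a) and at most $(1+2\varepsilon)k$ in case (b), and $\varepsilon$ is arbitrary. We now give the reduction. Parts (a) and (b) are verified in §5.

Let $r=\lfloor1/\varepsilon\rfloor+1$. The constants $p$, $m$, and $\delta$ are specified in §5.1. Take a host $H$ of order $3r+1$ with point degree $m$ and hub degrees at least $m$. Write $d_x$ for the degree of $x$ in $H$, and let $q=\max_xd_x$. By Fact A, we may start from a unique game $\Gamma$ whose value is at least $2/5$ or at most $\delta$. We discard its isolated nodes.

For each hub $y$, define a Markov matrix $T_y$ on $[q]$. With probability $2/3$, the new symbol is uniform in $[q]$. With probability $1/3$, a symbol in $[d_y]$ is replaced by a uniform symbol in $[d_y]$, and any other symbol is kept. These two operations are orthogonal projections, and all of them commute as $y$ varies. Hence every nonempty product of matrices $T_y$ meets the conditions of Fact B.

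A *type* $\tau$ is a route together with a string $\zeta_i\in[q]^R$ at each position. Its weight $\lambda(\tau)$ is the weight of the route times the probability of the strings in the following experiment. The string $\zeta_0$ is uniform. Suppose that step $i$ uses a host link with hub $y$ and a game link with permutation $\sigma$. Then the symbols $\zeta_i(\sigma(l))$ are drawn independently from $T_y(\zeta_{i-1}(l),\cdot)$, for $l\in[R]$. These weights are invariant under reversal. Types of length zero are called *cells*, and a cell $w=(x,u,\zeta)$ has weight $\lambda(w)=\pi(u)q^{-R}$.

Let $n$ be a multiple of $10q^{R+1}|E(\Gamma)|$, chosen to be a sufficiently large polynomial in $|E(\Gamma)|$. Create $n\lambda(w)$ nodes in each cell $w$. Consider each type $\tau$ of length one, up to reversal, with end cells $w$ and $w'$. For every pair consisting of a node of $w$ and a node of $w'$, independently insert a link of type $\tau$ with probability
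$$\frac{p\,\lambda(\tau)}{n\,\lambda(w)\lambda(w')}.\tag{4}$$

Call the resulting multigraph $G_0$. Its nodes and links lie over nodes and links of $H$. At a node over $x$, the expected number of links over any given host link at $x$ is $p$.

Obtain $G$ by deleting every link that shares a node with another link over the same host link. Then $G$ is simple and bipartite, with maximum degree at most $q$. Distinct links at a node lie over distinct host links. Finally, put
$$k=\frac n{5q}\sum_{x\in V(H)}d_x,$$
so that $n/5\le k\le|V(G)|$. Since $H$ and $R$ are fixed, the construction takes polynomial time. $\square$

### 4.2. Approximating Scheme

The algorithm lowers every degree bound above two to two and solves the resulting problem. For $\Delta\ge2$, define
$$\rho=\begin{cases}\Delta/2,&\text{if $\Delta$ is even or $G$ is bipartite},\\ \Delta/2+1/(2\Delta+4),&\text{otherwise.}\end{cases}$$

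**Theorem 2.** *For $\Delta\ge2$ and $0<\varepsilon<1$, Problem 1 has a randomized algorithm with ratio $(1+\varepsilon)\rho$ whose running time is polynomial in the input size and $1/\varepsilon$. If the scores are given in unary, ratio $\rho$ is attainable in randomized polynomial time.*

**Proof.** We first show that truncation loses a factor of at most $\rho$. Nothing changes when $\Delta=2$, so let $\Delta\ge3$. Let $F$ be an optimal subgraph, and assign the value $1/\rho$ to each of its links. We check the inequalities of Fact C within $F$. The degree inequalities are immediate.

For $Q\subseteq\partial S$, we have $|E[S]|+|Q|\le(\Delta|S|+|Q|)/2$. Thus $x(E[S])+x(Q)\le|S|+|Q|/\Delta$, which suffices unless $|Q|=1$. When $|Q|=1$, the inequality can fail only if $2|E[S]|+1=\Delta|S|$. In that case, every node of $S$ has degree $\Delta$, and exactly one link leaves $S$. Counting links on the two sides shows that this is impossible in a bipartite graph. It also forces $\Delta$ and $|S|$ to be odd, with $|S|\ge\Delta+2$. Then
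$$\frac{|E[S]|+1}{|S|}=\frac\Delta2+\frac1{2|S|}\le\rho,$$
so the inequality holds in this case as well.

Hence $F$ has a subgraph of maximum degree at most two and score at least $\mathrm{OPT}/\rho$. It satisfies the truncated bounds under the same permutation.

Next we solve the truncated problem for unary scores. A subgraph of maximum degree at most two is feasible or not according to its numbers $n_0$ and $n_1$ of nodes of degree zero and one. For each feasible pair $(n_0,n_1)$, construct the following graph.

- Replace each node $v$ by two nodes $v'$ and $v''$ joined by a red link.
- For each link $e=\{u,v\}$, create adjacent nodes $e_u$ and $e_v$. Join $e_u$ to $u',u''$, and join $e_v$ to $v',v''$.
- Add $n_1$ nodes adjacent to every $v''$.

Given a perfect matching, select $e$ when $e_ue_v$ is not used. The perfect matchings with $n_0$ red links yield exactly the subgraphs with the prescribed counts. Give $e_ue_v$ weight $s_e$, each red link weight $1+\sum_es_e$, and all other links weight zero. The weight of a matching then determines both its number of red links and the selected score. We apply Fact D to every relevant target, with enough repetitions, and return the best solution.

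For general scores, we may assume that at least two bounds are positive and that $s_{\max}=\max_es_e>0$, since otherwise $\mathrm{OPT}=0$. Every single link is then feasible. Rounding the scores down to multiples of $\varepsilon s_{\max}/(2|E|)$ loses at most a fraction $\varepsilon/2$ of the truncated optimum. After rescaling, the scores are polynomially bounded. $\square$

## 5. Analysis of the Reduction

We now prove parts (a) and (b) of Theorem 1.

### 5.1. Choice of Parameters

The order of the choices matters. First take $C_1=C_1(r,\Delta)\ge0$ from Lemma 4, and choose a rational $p$ with
$$0<p<\min\{\varepsilon/32,\ \mathrm e^{-C_1-11}/\Delta\}.\tag{5}$$
Next choose $m$ so that $pm$ is sufficiently large for §5.2. This fixes $H$ and $q$ but does not affect $C_1$. Then choose $\delta$ sufficiently small for §5.3, which fixes $R$. The integer $n$ is chosen last. Terms written as $o(1)$ can be made arbitrarily small by this last choice.

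### 5.2. Satisfiable Instances

Let a labeling $A$ satisfy at least $2/5$ of the game links. Repeatedly remove any node $u$ that has fewer than $\deg_\Gamma(u)/10$ satisfied links to the remaining nodes. This loses at most $|E(\Gamma)|/5$ satisfied links.

For a remaining node $u$, let $c(u)\ge1/10$ be the fraction of its original links that are satisfied and remain. Then $\sum_u\pi(u)c(u)\ge1/5$. Choose $\theta\in[1/5,1]$ with $\theta\sum_u\pi(u)c(u)=1/5$.

From each cell $w=(x,u,\zeta)$ in which $u$ remains and $\zeta(A(u))\le d_x$, take a fixed set of $\lfloor\theta c(u)n\lambda(w)\rfloor$ nodes. Their union $Y$ satisfies $(1-o(1))k\le|Y|\le k$.

Consider a link of $G_0$ inside $Y$ that lies over a satisfied game link $uu'$ and a host link with hub $y$. Let $i$ and $i'$ be the symbols of its two strings at coordinates $A(u)$ and $A(u')$. Both belong to $[d_y]$. Mark the link independently with probability
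$$\frac1{300\,c(u)c(u')\,d_y\,T_y(i,i')}.$$
This is at most one because $T_y(i,i')\ge1/(3d_y)$.

By (4), a node of $Y$ over $x$ has an expected $(1-o(1))p\theta d_{x'}/(300d_y)$ marked links over the host link $xx'$, where $y$ is the hub of that link. Summing over $x'$ gives $(1-o(1))D$ for both points and hubs, where $D=p\theta m/300$. The marked degree is a sum of independent indicators with mean at most $D$. Its expected excess over $\lceil D\rceil$ is therefore at most $\sqrt D$.

Delete marked links until the maximum degree is at most $\lceil D\rceil$. Also delete those absent from $G$; a given marked link is absent with probability at most $2p$. The expected number that survive is at least
$$\frac{kD}2\big(1-2p-2/\sqrt D-o(1)\big).$$

By König's theorem, the survivors split into $\lceil D\rceil$ matchings. Keep the $\Delta$ largest. Since $D\ge pm/1500$, we can choose $m$ so that the expected number of links kept is at least $(1-\varepsilon/4)\Delta k/2$. This number never exceeds $\Delta k/2$. Markov's inequality, applied to the shortfall, proves (a).

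### 5.3. Unsatisfiable Instances

Suppose that the game has value at most $\delta$ and that (b) fails. Among the subgraphs of maximum degree at most $\Delta$, choose $F$ to maximize $|E(F)|-(1+\varepsilon)|V(F)|$. The maximum exceeds $\varepsilon k$.

By maximality, $F$ has minimum degree at least two, and no component is a cycle. Removing $i$ consecutive nodes of degree two removes $i+1$ links, so maximality also gives $i\le1/\varepsilon$. Call the nodes of degree at least three *branch nodes*. The links of $F$ are partitioned into *threads* of length at most $r$, whose ends are branch nodes and whose inner nodes have degree two. A thread projects to a nonbacktracking walk in $H$, which is a path. Each oriented thread therefore has a type.

Let $N_\tau$ be the number of oriented threads of type $\tau$, and put $\beta(\tau)=N_\tau/(n\lambda(\tau))$. Integrals over types and cells use the weights $\lambda$. Then
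$$M_0:=\frac{\varepsilon}{5r}\le M:=\int\beta\le\Delta|V(H)|.$$
Let $g(w)$ be the marginal density of $\beta$ at its first cell, and let $b(w)$ be the fraction of the nodes in $w$ that are branch nodes. We have $3b\le g\le\Delta b\le\Delta$. Define $\Psi(\beta)$ by (3). We bound this quantity from below by counting and from above by Lemma 4.

#### 5.3.1. Counting Subgraphs.

Fix the numbers $N_\tau$ and the number of branch nodes in each cell. The number of ways to choose the branch nodes is at most
$$\exp\Big(n\int b\log\frac{\mathrm e}b\Big)\le\exp\Big(\frac n3\int g\log\frac{\mathrm e\Delta}g\Big).$$

Fix such a choice. Let $\tau$ have length $j$ and end cells $w,w'$. By (4), the expected number of paths of type $\tau$ in $G_0$ with both ends among the chosen nodes is
$$E_\tau=n\lambda(\tau)p^jb(w)b(w')\le n\lambda(\tau)\,p\,g(w)g(w').$$
Threads are link-disjoint. The probability that all the required paths exist is thus at most $\prod_\tau E_\tau^{N_\tau}/N_\tau!$, with one factor for each type up to reversal. This is at most
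$$\exp\Big(\frac n2\int\beta\log\frac{\mathrm e\,p\,g(w)g(w')}\beta\Big).$$

The product of the two bounds is
$$\exp\Big(\frac n2\Big[\Psi(\beta)+M\log\big(\mathrm ep(\mathrm e\Delta)^{2/3}\big)\Big]\Big).$$
If $\Psi(\beta)\le M\log(1/(\mathrm e^3\Delta p))$, this is at most $\exp(-nM_0/2)$. The number of types and cells is polynomial in $|E(\Gamma)|$, so the counts can be fixed in only $\exp(o(n))$ ways. Hence, with probability at least $3/4$, every $F$ of the form above satisfies
$$\Psi(\beta)>M\log\frac1{\mathrm e^3\Delta p}>(C_1+8)M,\tag{6}$$
where the last step uses (5). We assume this event from now on.

#### 5.3.2. Averaging Over the Strings.

Let $\bar\beta$ be the function on routes obtained from $\beta$ by taking the conditional expectation over the strings. Its marginal density at the first position is $\bar g(x,u)=\mathbb E_\zeta\,g(x,u,\zeta)$. We claim that, for sufficiently small $\delta$,
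$$\Psi(\beta)\le\Psi(\bar\beta)+8M.\tag{7}$$

Put $\varphi=g/\bar g$ wherever $\bar g>0$. For a route with $\bar\beta>0$, let $Z$ be the conditional expectation of $\varphi(w)^{2/3}\varphi(w')^{2/3}$, where $w$ and $w'$ are the end cells. Jensen's inequality on each route gives
$$\Psi(\beta)-\Psi(\bar\beta)=\int\beta\log\frac{\varphi(w)^{2/3}\varphi(w')^{2/3}\bar\beta}{\beta}\le\int\bar\beta\log Z.\tag{8}$$
Since $\varphi$ has mean one and $g\le\Delta$, we have $Z\le\Delta/\bar g(v)$ for either end $v$ of the route. We divide the routes into three classes.

*Routes with an End of Low Density.* Choose a constant $0<\xi<\Delta/\mathrm e$ with $2|V(H)|\xi\log(\Delta/\xi)\le M_0/2$. The routes with $\bar g<\xi$ at some end contribute at most
$$2\int_{\bar g<\xi}\bar g\log\frac\Delta{\bar g}\le\frac{M_0}2$$
to (8).

*Routes over Good Walks.* Let $I=\lceil\log_2(\Delta/\xi)\rceil$. For each $(x,u)$ with $\bar g(x,u)\ge\xi$, define
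$$B_0=[q]^R,\qquad B_i=\{\zeta:\varphi(x,u,\zeta)>2^{i-1}\}\quad(1\le i\le I).$$
Then $B_i$ has measure at most $2^{1-i}$, and $\varphi^{2/3}\le\sum_{i=0}^I2^{2i/3}\mathbf 1_{B_i}$.

Apply Fact B to the products of between one and $r$ matrices $T_y$, with $\eta=(\sum_{i=0}^I2^{2i/3})^{-2}$. Let $\mathcal L(u)$ be the union of the lists of the sets $B_i$, over all $x$ and $i$. Its size is at most a constant $\ell'$ that does not depend on $\delta$ or $R$.

Call a game walk of length $j$ *bad* if the composition of its permutations maps an element of $\mathcal L(u_0)$ into $\mathcal L(u_j)$, and *good* otherwise. Along any route, the end strings are related by one of the product matrices once their coordinates are aligned by this composition. If the walk is good and $\bar g\ge\xi$ at both ends, Fact B gives
$$Z\le\Big(\sum_{i\ge0}2^{2i/3}\,2^{3(1-i)/4}\Big)^2+1<1000.$$
These routes contribute at most $7M$ to (8).

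*Routes over Bad Walks.* Let $p_j$ be the probability that a random walk of length $j$ is bad. We show that $p_j\le4\ell'^2\delta$.

Choose two independent labelings $A$ and $A'$, each taking a uniform label from $\mathcal L(u)$ at every node $u$. The label is arbitrary if the list is empty. A random walk carries $A(u_0)$ to $A'(u_j)$ with probability at least $p_j/\ell'^2$. Define $A''(u)$ by walking $j-1$ steps from $u$ and pulling the label $A'$ at the last node back along the walk. A random oriented link $u_0u_1$ then maps $A(u_0)$ to $A''(u_1)$ with probability at least $p_j/\ell'^2$. Using $A$ or $A''$ at each node according to independent fair coins satisfies an expected fraction of at least $p_j/(4\ell'^2)$. This fraction is at most $\delta$.

Let $P$ be the number of oriented host paths of lengths $1,\dots,r$. The types over bad walks have total weight at most $\kappa=4\ell'^2\delta P$. Let $M_{\rm bad}$ be the integral of $\beta$ over them. By (6), the bound $g\le\Delta$, and the concavity of $-z\log z$,
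$$0<\Psi(\beta)\le\frac43M\log\Delta+\frac P{\mathrm e}+M_{\rm bad}\log\frac\kappa{M_{\rm bad}}.$$
It follows that
$$M_{\rm bad}\log\frac1\kappa\le\frac43\Delta|V(H)|\log\Delta+P.$$
The right side does not depend on $\delta$. We may therefore choose $\delta$ so small that $M_{\rm bad}\log(\Delta/\xi)\le M_0/2$. The routes not already counted contribute at most this amount to (8).

The three contributions total at most $7M+M_0\le8M$, which proves (7).

#### 5.3.3. Applying the Structural Inequality.

The function $\bar\beta$ is invariant under reversal and has total mass $M$. Every branch node has at least three links in $F$, all over distinct host links. This gives condition (i) of Lemma 4. There are $n\pi(u)$ nodes over $(x,u)$, and each is the $i$th node of at most $\Delta$ oriented threads. This gives condition (ii).

Lemma 4 and (7) now yield $\Psi(\beta)\le(C_1+8)M$, contradicting (6). This proves (b) and completes the proof of Theorem 1. $\square$

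## 6. Conclusion and Discussion

We have strengthened the NP-completeness theorem of Lee et al. (2015) to an approximation threshold. Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\Delta\ge3$. The infimum of the ratios attainable in randomized polynomial time is exactly $\Delta/2$ if $\Delta$ is even or the network is bipartite. In particular, $(\mathrm P_{\mathrm{DD}})$ with unrestricted bounds has no constant-factor approximation. The value $\Delta=3$ is the first hard one in this sense, because Theorem 2 gives a randomized approximation scheme for $\Delta\le2$.

For odd $\Delta\ge3$ and general networks, our bounds differ by $1/(2\Delta+4)$. For example, the threshold for $\Delta=3$ lies between $3/2$ and $8/5$, and we have not closed this gap. Our reduction is also randomized, whereas that of Lee et al. (2015) is deterministic. We do not know whether Theorem 1 has a deterministic version.

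The hard instances use many zero bounds, and the constants in their construction are extremely large. They do not describe the power law distributions that motivated the model. The best guarantee for such distributions remains to be determined.
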